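# The Output Dimension Limits How Well High-Dimensional Hilbert-Valued Functions Can Be Learned From Limited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adcock, Brugiapaglia, Dexter and Moraga showed that trained Deep Neural Networks (DNNs) learn holomorphic, Hilbert-valued functions of $d$ variables from $m$ random samples. Their bound requires $m\ge 2^d$. It holds for all functions at once, and it does not involve the dimension $K$ of the discretized output space. We determine what is possible with far fewer samples, for functions bounded on a Bernstein polyellipse with a fixed parameter, and show that neither property survives.

For non-integer $\alpha$, the minimax error from $m=\min\{d,K\}^{\alpha}$ samples converges to exactly $\sigma^{\lceil\alpha\rceil}$. Here $\sigma$ is the norm of an explicit one-dimensional operator. For scalar functions in high dimensions the error is instead $\exp(-\sqrt{2\log(1/\sigma)\log m})$, up to powers of $\log m$. We give matching bounds for every intermediate $K$, and a DNN training procedure that attains them. Finally, a robust guarantee that holds for all functions at once from $d^\alpha$ random samples has optimal error $\theta^\alpha$, up to a power of $\alpha$. This holds for every $K$, with a conformal constant $\theta>\sigma$.

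## 1 Introduction

The *practical existence theorem* of Adcock, Brugiapaglia, Dexter and Moraga [1] concerns a holomorphic function $f:[-1,1]^d\to\mathcal V$, where $\mathcal V$ is a Hilbert space discretized by a subspace $\mathcal V_h$ of dimension $K$. It provides a DNN architecture and loss function whose minimizers have approximation error of order $\exp(-\gamma\widetilde m^{1/(2d)}/\sqrt2)$. Here $\widetilde m$ is the number of samples divided by logarithmic factors. This paper addresses three issues raised by that theorem.

**(1)** It assumes $\widetilde m\ge2^d$. What is the best possible error when $m$ is polynomial in $d$, or smaller?

**(2)** Its sample complexity does not depend on $K$. Are Hilbert-valued functions really no harder to learn than scalar-valued ones?

**(3)** It is *uniform*, meaning that one draw of the points works for all functions. Can a uniform guarantee remain optimal when data is scarce?

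### 1.1 Motivations

Consider the Dirichlet problem for $-\nabla\cdot(a\nabla u)=g$ with $a=1+\frac12\sum_{j=1}^dy_j1_{D_j}$, where the subdomains $D_j$ are disjoint. By the Lax–Milgram lemma, the map $y\mapsto u(y)$ is holomorphic on the product of $d$ Bernstein ellipses of parameter $3$, with a bound independent of $d$. No variable is known to matter less than any other, and $2^d$ solves are out of reach.

One may want a single quantity of interest ($K=1$), a coarse discretization of $u$, or a fine one. We ask how the number of samples depends on this choice when holomorphy is the only available information.

### 1.2 Contributions

We fix the ellipse and let $m$, $d$ and $K$ vary.

**(a)** At fixed accuracy, the effective number of variables is $\min\{d,K\}$. Theorem 1 finds the exact limit of the minimax error when $m$ is a power of this number.

**(b)** Theorem 2 finds the minimax rate for every $K$, including the constant in the exponent. Its lower bound allows adaptive and randomized sampling. Theorem 3 attains it from Monte Carlo samples with a training problem of the type used in [1].

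**(c)** Theorem 4 finds the rate for uniform guarantees. It does not improve when $K$ is small, and it is governed by a strictly larger constant.

The main new ingredient is the constant $\sigma$. It is defined by an $L^2$ extremal problem in one variable, yet it governs a class defined by a supremum norm. We bridge the two with an exponential multiplier that converts an $L^2$ bound into a supremum bound, at a cost that vanishes in high dimensions (Lemma 9).

### 1.3 Related work

The finite-dimensional bounds of [1] were refined in [2]. The resulting estimates have $d$-dependent constants or exponents, and they do not resolve the regime considered here. For infinitely many variables of summably decaying importance, optimal algebraic rates are known, and they are the same for every Hilbert space [4]. See [17] for a statistical counterpart. Uniform and nonuniform guarantees are contrasted in [2, Remark 3.13], and earlier in [7] for compressed sensing. The recent work [3] improves the treatment of truncation errors. Upper bounds of quasi-polynomial type for isotropic classes of smooth functions appear in [23].

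The closest work is that of Eskenazis and Ivanisvili [13]; see also [14]. They used the Bohnenblust–Hille inequality and thresholding to learn bounded scalar polynomials of fixed degree on the Boolean cube from $O(\log d)$ samples. We use the same idea. Bohnenblust–Hille constants were recently shown to grow polynomially by Pellegrino and Teixeira [21], and by Ivanisvili [18] on the cube. Lemma 6 adapts their weighted bootstrap. Versions organized by interaction order appear in [5, 10], and vector-valued versions in [11].

The Gaussian tools in our lower bounds are classical [16, 19]. Staircase-shaped learning curves are known for kernel methods [15]. A trade-off between degree and number of variables, like the one in Theorem 2, also determines the Sidon constant of Dirichlet polynomials [9]. To our knowledge, the constants $\sigma$ and $\theta$, the dependence on $K$ and the matching bounds are new for this learning problem.

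## 2 Learning Hilbert-valued functions from few samples

### 2.1 Setup

Let $\mathcal U=[-1,1]^d$. Let $\varrho$ be the uniform probability measure on $[-1,1]$, as in [1], or the Chebyshev measure. We denote a measure and its tensor powers by the same letter. In both cases $\varrho$ is symmetric and has density at least $1/\pi$ on $[-1,1]$. The tensor orthonormal polynomials satisfy $\Psi_\nu^2\le\prod_j(2\nu_j+1)$ on $\mathcal U$.

We write $|\cdot|$ for the norm of any Hilbert space, $\|\cdot\|_\varrho$ for the Bochner $L^2_\varrho$-norm, and $\|\zeta\|_m^2=\frac1m\sum_{i=1}^m|\zeta_i|^2$. For a function, $\|\cdot\|_m$ is applied to its sample values.

Fix $\rho>1$. Let $\mathcal E=\{(z+z^{-1})/2:1\le|z|\le\rho\}$ and $\Gamma=\partial\mathcal E$. A function is *holomorphic on* a compact set if it is holomorphic in a neighbourhood of it. For a real separable Hilbert space $\mathcal V$, define
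$$\mathcal B(d,\mathcal V)=\{f:\mathcal U\to\mathcal V\ :\ f\text{ extends holomorphically to }\mathcal E^d\text{, with }|f|\le1\text{ there}\}.$$
The extension takes values in the complexification of $\mathcal V$. The constants $c,C,C_0,C_1,m_0$ depend only on $\rho$, and $c,C$ may change from line to line.

### 2.2 DNNs

Let $\mathcal V_h\subseteq\mathcal V$ have dimension $K<\infty$ and orthogonal projection $\mathcal P_h$. Following [1], we use ReLU networks with fixed hidden layers. These compute features $\Phi_\nu:\mathbb R^d\to\mathbb R$, $\nu\in\Lambda$, and only the output layer is trained. Given data $b_i=f(y_i)+\zeta_i\in\mathcal V_h$, the training problem is
$$\min_{x\in\mathcal V_h^\Lambda}\ \Big(\frac1m\sum_{i=1}^m|f_x(y_i)-b_i|^2\Big)^{1/2}+\lambda\sum_{\nu\in\Lambda}|x_\nu|,\qquad f_x=\sum_{\nu\in\Lambda}x_\nu\Phi_\nu.\tag{1}$$

### 2.3 Problem statement

Let $\dim\mathcal V=K\in\mathbb N\cup\{\infty\}$. Define
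$$E^{\rm ran}(m,d,K)=\inf_{\hat f}\ \sup_{f\in\mathcal B(d,\mathcal V)}\mathbb E\|f-\hat f\|_\varrho .$$
The infimum is over all measurable algorithms that use $m$ exact values of $f$, at points that may be chosen randomly and adaptively. Define $E^{\rm MC}\ge E^{\rm ran}$ in the same way, with the points drawn independently from $\varrho$. Both quantities are nondecreasing in $K$.

Next, fix any $\kappa\ge2$. Let $E^{\rm unif}(m,d,K)$ be the infimum of all $E$ for which some reconstruction map has the following property. With probability at least $1/2$ over $m$ independent points from $\varrho$,
$$\|f-\hat f\|_\varrho\le E+\kappa\|\zeta\|_m\quad\text{for all }f\in\mathcal B(d,\mathcal V)\text{ and all noise vectors }\zeta\in\mathcal V^m.\tag{2}$$
This is the type of guarantee proved in [1].

**Problem.** Determine $E^{\rm ran}$, $E^{\rm MC}$ and $E^{\rm unif}$ when $d$ is large.

## 3 Holomorphy, harmonic measure and hidden anisotropy

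### 3.1 Two constants

Let $\phi$ map the interior of $\mathcal E$ conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$. It is odd and increasing on $[-1,1]$, and it extends conformally across $\Gamma$.

Let $\omega_y$ be harmonic measure on $\Gamma$ seen from $y$, and let $\mu=\int\omega_y\,d\varrho(y)$. Then
$$\int g\,d\mu=\int g\,d\varrho\qquad\text{for all }g\text{ holomorphic on }\mathcal E.\tag{3}$$

**Definition.** With the supremum taken over nonconstant holomorphic $g:\mathcal E\to\mathbb C$, set
$$\sigma^2=\sup_g\frac{\operatorname{Var}_\varrho(g)}{\operatorname{Var}_\mu(g)},\qquad a=\log(1/\sigma),\qquad\theta=\phi(1).$$

Lemma 5 shows that $0<\sigma<\theta<1$ and identifies $\sigma$ as the norm of an integral operator. For the Chebyshev measure,
$$\sigma=\sqrt{2/(\rho^2+\rho^{-2})}.$$
Indeed, real parts of polynomials are dense in $C(\Gamma;\mathbb R)$, so (3) identifies $\mu$ as the image of the uniform measure on $|z|=\rho$. The Chebyshev polynomials $T_j$, $j\ge1$, are then orthogonal for both $\varrho$ and $\mu$. Their squared norms are $1/2$ and $(\rho^{2j}+\rho^{-2j})/4$, respectively.

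### 3.2 Hidden anisotropy

Since $(d+1)^d\le \mathrm e^dd!$, the class $\mathcal{HA}(\gamma,\epsilon,d)$ of [1] contains $\mathcal B(d,\mathcal V)$ for every $d$ once $\log\rho\ge \mathrm e(1+\epsilon)\gamma$. Our lower bounds therefore apply to that class. Our upper bounds apply to any polyellipse whose unknown parameters satisfy $\min_j\rho_j\ge\rho$.

## 4 Main results

The proofs are given in the appendices.

**Theorem 1.** *Let $\alpha>0$ be a non-integer. Let $m,d,K$ vary so that $n=\min\{d,K\}\to\infty$, $m=n^{\alpha+o(1)}$ and $\log d=n^{o(1)}$. Then*
$$\lim E^{\rm ran}(m,d,K)=\lim E^{\rm MC}(m,d,K)=\sigma^{\lceil\alpha\rceil}.$$

Thus an accuracy strictly between $\sigma^{k+1}$ and $\sigma^k$ costs $\min\{d,K\}^{k+o(1)}$ samples, and Monte Carlo sampling is asymptotically optimal. Refining the physical discretization raises the sample complexity until $K$ reaches $d$.

The next theorem allows the accuracy to vary and $K$ to be small. With $\log_+=\max\{\log,0\}$, let
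$$R=\min_{1<n\le d}\Big\{\frac{a\log m}{\log n}+\frac12\log_+\frac nK\Big\},\qquad\Delta=C_0\Big(1+\frac{\log m}{\log^2d}\Big)\log(2+R).\tag{4}$$

**Theorem 2.** *There are constants $C_0,m_0$ such that the following holds. Suppose that*
$$m\ge m_0,\qquad\log^4m\le d\le\exp\big(\exp\sqrt{\log m}\big).\tag{5}$$
*Then, for every $K\in\mathbb N\cup\{\infty\}$,*
$$\mathrm e^{-R-\Delta}\le E^{\rm ran}(m,d,K)\le E^{\rm MC}(m,d,K)\le \mathrm e^{-R+\Delta}.$$

Put $n_*=\exp\sqrt{2a\log m}$. The minimum in (4) is attained at $n=\min\{d,\max\{K,n_*\}\}$, which gives three regimes.

| Regime | Rate $\mathrm e^{-R}$ |
|---|---|
| $K\le n_*\le d$ | $\sqrt K\,\exp(-\sqrt{2a\log m})$ |
| $n_*\le K\le d$ | $m^{-a/\log K}$ |
| $d\le\max\{K,n_*\}$ | $\min\{1,\sqrt{K/d}\}\,m^{-a/\log d}$ |

In the first two regimes the rate does not depend on $d$, and $\mathrm e^\Delta$ is at most a power of $\log m$. In general, $\Delta=o(R)$ whenever $R\to\infty$ and $\log d/\log\log m\to\infty$.

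**Theorem 3.** *Let $\mathcal V_h\subseteq\mathcal V$ have dimension $K<\infty$, and assume (5). There are a parameter $\lambda$ and at most $d^{C(1+R)}$ ReLU features, depending only on $\rho,m,d,K$, with the following property. For each $f\in\mathcal B(d,\mathcal V)$, with probability at least $1-2/m$ over independent points from $\varrho$, every minimizer $\hat x$ of (1), for every noise vector, satisfies*
$$\|f-f_{\hat x}\|_\varrho\le \mathrm e^{-R+\Delta}+66\|\zeta\|_m+\|f-\mathcal P_hf\|_\varrho.$$

The three terms are the approximation, measurement and discretization errors of [1]. The condition $m\ge2^d$ has gone, and $m$ may be much smaller than $d$. The guarantee is nonuniform, and the next result shows that it has to be.

**Theorem 4.** *Let $\alpha>0$, $d\to\infty$ and $m=d^{\alpha+o(1)}$. For any choice of $K=K(d)\ge1$,*
$$c\,(1+\alpha)^{-4}\,\theta^\alpha\le\liminf E^{\rm unif}(m,d,K)\le\limsup E^{\rm unif}(m,d,K)\le C\,\theta^\alpha.$$

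For fixed $K$ and $m=d^\alpha$, the nonuniform error tends to zero and the uniform error does not. Since $\sigma<\theta$, a gap exponential in $\alpha$ remains even when $K=\infty$. Remark 11 shows that the uniform error also fails to vanish with exact data at optimally chosen points.

## 5 Conclusion

The exponential sample requirement of [1] can be removed, and Theorems 1–4 describe what replaces it. The best nonuniform bound depends on the output dimension. The best uniform bound does not, but it is strictly worse.

Our results have three limitations. The lower bounds concern the whole holomorphic class, so a particular PDE may be easier. We count samples only, and the networks in Theorem 3 are large. We also do not determine the sharp exponent when $d$ is only polylogarithmic in $m$.

## Appendix A. Polynomial approximation error bounds

### A.1 Functions of one variable

Write $q_l=2l/(l+1)$ and $q_\infty=2$. Every real-analytic $u:\Gamma\to\mathbb R$ is the real part of a function holomorphic on $\mathcal E$. This follows by expanding $u\circ\phi^{-1}$ in a Fourier series.

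**Lemma 5.** *(a) We have $0<\sigma<\theta<1$. There is a function $\psi$, holomorphic on $\mathcal E$ and real on $[-1,1]$, with $\int\psi\,d\varrho=0$, $\|\psi\|_{L^2_\mu}=1$ and $\|\psi\|_\varrho=\sigma$.*

*(b) There is $A=A(\rho)\ge1$ with the following property. Let $l\in\mathbb N\cup\{\infty\}$ and $\tau_l=\sigma A^{1/l}$. Every holomorphic $g$ from $\mathcal E$ to a separable complex Hilbert space, with mean $g_0$, satisfies*
$$|g_0|^2+\tau_l^{-2}\|g-g_0\|_\varrho^2\le\|g\|^2_{L^{q_l}_\mu}.\tag{6}$$

*Proof.* (a) The density
$$\frac{d\mu}{d\omega_0}(z)=\int\frac{1-\phi(y)^2}{|\phi(z)-\phi(y)|^2}\,d\varrho(y)$$
is positive and real analytic on $\Gamma$. It therefore equals $|O|^2$ for some $O$ that is holomorphic and zero-free on $\mathcal E$. The functions $\phi^j/O$, $j\ge0$, form an orthonormal basis of the closure of the holomorphic functions in $L^2_\mu$. Define $\mathcal T:L^2_\mu\to L^2_\varrho$ by
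$$\mathcal Tg(y)=\int_\Gamma\bigg(\frac1{O(y)\overline{O(z)}\,(1-\phi(y)\overline{\phi(z)})}-1\bigg)g(z)\,d\mu(z).$$
This operator vanishes on the orthogonal complement of that closure, and $\mathcal Tg=g-g_0$ for holomorphic $g$. Hence $\|\mathcal T\|=\sigma>0$.

The kernel is bounded, so $\mathcal T$ is compact. The range of $\mathcal T^*$ consists of mean-zero functions holomorphic on $\mathcal E$. The top eigenspace of $\mathcal T^*\mathcal T$ therefore consists of the mean-zero extremal functions. It is invariant under $g\mapsto g^*$, where $g^*(z)=\overline{g(\bar z)}$. For a nonzero $g$ in it, one of $g+g^*$ and $i(g-g^*)$ is nonzero and gives $\psi$ after normalization.

For $y\in[-1,1]$, expand $\psi-\psi(y)$ in positive powers of $(\phi-\phi(y))/(1-\phi(y)\phi)$. These powers are orthonormal for $\omega_y$. Evaluating at $0$ and applying Cauchy–Schwarz gives
$$|\psi(0)-\psi(y)|^2\le\operatorname{Var}_{\omega_y}(\psi)\,\frac{\phi(y)^2}{1-\phi(y)^2}.$$
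Since $|\phi(y)|<\theta<1$ on $(-1,1)$, the law of total variance yields
$$1=\sigma^2+\int\operatorname{Var}_{\omega_y}(\psi)\,d\varrho(y)>\sigma^2+(\theta^{-2}-1)\|\psi-\psi(0)\|_\varrho^2\ge\sigma^2/\theta^2.$$

(b) On Hilbert-valued functions, $\mathcal T$ still has norm $\sigma$ from $L^2_\mu$ to $L^2_\varrho$. This proves the case $l=\infty$. It is also bounded from $L^1_\mu$ to $L^2_\varrho$. By the Riesz–Thorin theorem,
$$\|g-g_0\|_\varrho\le\sigma C^{1/l}\|g-g_0\|_{L^{q_l}_\mu}.$$
The Ricard–Xu inequality [22], applied to column vectors, states that
$$|g_0|^2+(q-1)\|g-g_0\|_{L^q_\mu}^2\le\|g\|_{L^q_\mu}^2,\qquad1<q\le2.$$
It passes to separable Hilbert spaces by finite-dimensional projection. Since $(q_l-1)^{-1/2}\le \mathrm e^{2/l}$ for $l\ge2$, this proves (6) for those $l$.

For $l=1$, write $g_0=|g_0|v$ with $|v|=1$, and set $g^\perp=g-\operatorname{Re}\langle g,v\rangle v$. We have $|g|^2=(\operatorname{Re}\langle g,v\rangle)^2+|g^\perp|^2$, so the triangle inequality in $\mathbb R^2$ gives
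$$\|g\|_{L^1_\mu}^2\ge|g_0|^2+\|g^\perp\|_{L^1_\mu}^2.$$
The function $g^\perp$ is harmonic, and $\partial_zg^\perp=g'-\frac12\langle g',v\rangle v$. Differentiating the Poisson formula gives $|g'|\le2|\partial_zg^\perp|\le C\|g^\perp\|_{L^1_\mu}$ on $[-1,1]$. Thus $\|g-g_0\|_\varrho\le C\|g^\perp\|_{L^1_\mu}$, and (6) holds for $A$ large enough. ∎

### A.2 Summability of the ANOVA terms

Let $M_j$ integrate the $j$th variable against $\varrho$. For $S\subseteq[d]$, define
$$f_S=\prod_{j\in S}(\mathrm{Id}-M_j)\prod_{j\notin S}M_j\,f.$$
If $f$ is holomorphic on $\mathcal E^d$, then by (3) the decomposition $f=\sum_Sf_S$ is orthogonal in both $L^2_\varrho$ and $L^2_\mu$. Moreover,
$$\sum_S\tau_l^{-2|S|}\|f_S\|_\varrho^2\le\|f\|_{L^{q_l}_\mu}^2,\qquad l\in\mathbb N\cup\{\infty\}.\tag{7}$$
To see this, put $N_j=M_j+\tau_l^{-1}(\mathrm{Id}-M_j)$ and $q=q_l$. The left side of (7) is $\|N_1\cdots N_df\|_\varrho^2$. Induction on $d$, Minkowski's inequality and (6) give, in turn,
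$$\|N_1\cdots N_df\|_\varrho\le\big\|\|N_df\|_{L^q(\mu^{d-1})}\big\|_{L^2(\varrho)}\le\big\|\|N_df\|_{L^2(\varrho)}\big\|_{L^q(\mu^{d-1})}\le\|f\|_{L^q_\mu}.$$

The next lemma is where $K$ enters. Steps 2 and 3 follow the bootstrap of [21, 18], with (7) in place of classical hypercontractivity.

**Lemma 6.** *There is $\beta=\beta(\rho)>0$ such that every holomorphic $f:\mathcal E^d\to\mathbb C^K$ with $|f|\le1$ satisfies*
$$B_k(f):=\sigma^{-k}\Big(\sum_{|S|=k}\|f_S\|_\varrho^{q_k}\Big)^{1/q_k}\le Ck^\beta\sqrt K,\qquad k\ge1.$$

*Proof. Step 1: the first level.* Let $r=\operatorname{dist}([-1,1],\Gamma)$ and $y\in\mathcal U$. Cauchy's estimate gives $|\sum_j\pm\partial_jf(y)|\le1/r$ for all choices of signs. Hence $\sum_j|\operatorname{Re}\langle\partial_jf(y),v\rangle|\le|v|/r$ for all $v$. Averaging over a standard Gaussian $v\in\mathbb R^{2K}=\mathbb C^K$ gives
$$\sum_j|\partial_jf(y)|\le\sqrt{\pi K}/r.$$
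Since $f_{\{j\}}$ has mean zero,
$$\|f_{\{j\}}\|_\varrho\le\int_{-1}^1|f_{\{j\}}'(t)|\,dt\le\pi\int_{\mathcal U}|\partial_jf|\,d\varrho.$$
Thus $B_1(f)\le C\sqrt K$.

*Step 2: splitting the variables.* Assign each coordinate independently to $I$ or $J$ with equal probability. Call $(k_1,k_2)$ *balanced* if $k=k_1+k_2\ge2$ and $k_1,k_2\le3k/4$. If $|S|=k\ge2$, then $(|S\cap I|,|S\cap J|)$ is balanced with probability at least $1/2$. This follows from Chebyshev's inequality for $k\ge8$, and by direct calculation for $2\le k\le7$.

Consider the array $\sigma^{-k}\|f_{S_1\cup S_2}\|_\varrho$, indexed by $S_1\subseteq I$ and $S_2\subseteq J$ of sizes $k_1$ and $k_2$. Let $Z_{k_1,k_2}$ be its $\ell^{q_k}$-norm. Let $X_{k_1,k_2}$ be the $\ell^{q_{k_1}}$-norm over $S_1$ of the $\ell^2$-norms over $S_2$, and define $Y_{k_1,k_2}$ with the roles reversed. Blei's inequality [21, Lemma 3.4] states that $Z\le X^{k_1/k}Y^{k_2/k}$.

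With sums over balanced pairs with $k_1+k_2=k$, we have $B_k^{q_k}\le2\,\mathbb E\sum Z_{k_1,k_2}^{q_k}$. There are at most $k$ such pairs, so Jensen's and Hölder's inequalities give
$$B_k(f)^2\le2^{1+1/k}k^{1/k}\,\mathbb E\sum Z_{k_1,k_2}^2\le5\,\mathbb E\sum\big(X_{k_1,k_2}^2+Y_{k_1,k_2}^2\big).\tag{8}$$

*Step 3: the bootstrap.* Let $f^z$ be $f$ with the variables in $J$ frozen at $z\in\mathcal E^J$. Fix $l\ge1$, $q=q_l$ and $S_1\subseteq I$ of size $l$. The map $z\mapsto(f^z)_{S_1}$ is holomorphic with values in $L^2_\varrho(\mathcal U;\mathbb C^K)$, and its ANOVA terms are the $f_{S_1\cup S_2}$. By (7),
$$\sum_{|S_2|\le3l}\sigma^{-2|S_2|}\|f_{S_1\cup S_2}\|_\varrho^2\le A^6\Big(\int\|(f^z)_{S_1}\|_\varrho^q\,d\mu(z)\Big)^{2/q}.$$
Minkowski's inequality and $q\le2$ now give
$$\sum_{k_2\le3l}X_{l,k_2}^2\le A^6\Big(\int B_l(f^z)^q\,d\mu(z)\Big)^{2/q}\le A^6\int B_l(f^z)^2\,d\mu(z).\tag{9}$$
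The symmetric bound holds for $Y$.

Let $W=\sup_f\sum_{k\ge1}k^{-2\beta}B_k(f)^2$, the supremum being over all $f$ as in the lemma. For fixed $d$ it is finite, and each $f^z$ is admissible. A balanced pair satisfies $k_2\le3k_1$ and $k^{-1}\le\frac34k_1^{-1}$, and likewise with the indices exchanged. Step 1, (8) and (9) therefore imply
$$W\le CK+10A^6(3/4)^{2\beta}W.$$
Choose $\beta$ so that the last coefficient is at most $1/2$. Then $W\le2CK$. ∎

### A.3 Sparse polynomial approximation

Let $\Lambda_{k,D}$ be the set of multi-indices with at most $k$ nonzero entries, each at most $D$. Then
$$N:=|\Lambda_{k,D}|\le(1+dD)^k,\qquad|\Psi_\nu|\le\Theta:=(2D+1)^{k/2}\quad\text{for }\nu\in\Lambda_{k,D}.$$
Write $\Pi_Tf$ for the part of the expansion of $f$ in the $\Psi_\nu$ that is indexed by $T$.

**Lemma 7.** *Let $\dim\mathcal V=K\le\infty$, and let $k\ge0$ and $D,t\ge1$ be integers. For each $f\in\mathcal B(d,\mathcal V)$ there is $T\subseteq\Lambda_{k,D}$ with $|T|\le s:=1+ktD^k$ and*
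$$\|f-\Pi_Tf\|_\varrho\le\sigma^{k+1}+C\sqrt k\,\rho^{-D/2}+Ck^{\beta+1}\max_{1\le l\le k,\ d^l>t}\sigma^l\min\{1,\sqrt K\,t^{-1/(2l)}\}.\tag{10}$$
*An empty maximum is zero.*

*Proof.* By (7) with $l=\infty$, we have $\sum_S\sigma^{-2|S|}\|f_S\|_\varrho^2\le1$. Discarding all $S$ with $|S|>k$ therefore costs at most $\sigma^{k+1}$.

On each level $1\le l\le k$, keep the $t$ terms of largest norm. Nothing is lost if $d^l\le t$. Otherwise the loss is at most $\sigma^l$. By Stechkin's inequality and Lemma 6, it is also at most $Cl^\beta\sigma^l\sqrt K\,t^{-1/(2l)}$.

Finally, truncate each retained term to degree $D$ in each variable. Let $Q_j$ be the $L^2_\varrho$-projection onto degrees above $D$ in $y_j$. In one variable, a holomorphic $g$ is bounded by $C\|g\|_{L^2_\mu}$ on the ellipse of parameter $\sqrt\rho$. Bernstein's theorem then gives $\|Q_1g\|_\varrho\le C\rho^{-D/2}\|g\|_{L^2_\mu}$. Using $\|g\|_\varrho\le\|g\|_{L^2_\mu}$ in the other variables, the squared truncation error is at most
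$$\sum_{|S|\le k}\sum_{j\in S}\|Q_jf_S\|_\varrho^2\le Ck\rho^{-D}\sum_S\|f_S\|_{L^2_\mu}^2\le Ck\rho^{-D}.$$
Each retained set contributes at most $D^k$ multi-indices. ∎

## Appendix B. Upper bounds in Theorems 1–3

### B.1 Recovery by thresholding

The following estimator is of the type used in [13].

**Lemma 8.** *Given $k$ and $D$, there is an estimator based on $m$ Monte Carlo samples such that, for all $f\in\mathcal B(d,\mathcal V)$ and $T\subseteq\Lambda_{k,D}$,*
$$\mathbb E\|f-\hat f\|_\varrho\le\|f-\Pi_Tf\|_\varrho+C\Theta\sqrt{|T|\log(2Nm)/m}+2/m.$$

*Proof.* Let $c_\nu$ be the coefficients of $f$, and let $\tilde c_\nu=\frac1m\sum_if(y_i)\Psi_\nu(y_i)$. We have $\mathbb E|\tilde c_\nu-c_\nu|\le m^{-1/2}$, and changing one sample moves $\tilde c_\nu$ by at most $2\Theta/m$. By McDiarmid's inequality and a union bound, with probability at least $1-1/m$,
$$|\tilde c_\nu-c_\nu|\le\eta:=C\Theta\sqrt{\log(2Nm)/m}\qquad\text{for all }\nu\in\Lambda_{k,D}.$$
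Keep $\tilde c_\nu$ if $|\tilde c_\nu|>2\eta$, and replace it by zero otherwise. On the above event, each of these coefficients has error at most $\min\{|c_\nu|,3\eta\}$. The squared error is therefore at most $\|f-\Pi_Tf\|_\varrho^2+9|T|\eta^2$.

Finally, project the result onto the unit ball of $L^2_\varrho$. This never increases the error, and it bounds the error by $2$ on the exceptional event. ∎

### B.2 Upper bound in Theorem 1

Let $k=\lfloor\alpha\rfloor$. Fix $D$ and $\alpha'\in(k,\alpha)$, and set $t=\lceil n^{\alpha'}\rceil$. If $l\le k$ and $d^l>t$, then $d>n$. In that case $K=n$, and $\sqrt K\,t^{-1/(2l)}\to0$. Also $\Theta^2s\log(2Nm)/m\le n^{\alpha'-\alpha+o(1)}\to0$. Lemmas 7 and 8 give
$$\limsup E^{\rm MC}\le\sigma^{k+1}+C\sqrt k\,\rho^{-D/2}.$$
Now let $D\to\infty$. ∎

### B.3 Upper bound in Theorem 2, and proof of Theorem 3

We use the following result from compressed sensing. It combines [6, Theorem 2.2] and [12, Proposition 4.3], in the form given in [1, Appendix B.2]. For Hilbert-valued vectors, $\|v\|_p$ denotes the $\ell^p$-norm of $(|v_\nu|)_\nu$.

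*Let $\mathbf A=m^{-1/2}(\Psi_\nu(y_i))_{i\le m,\,\nu\in\Lambda_{k,D}}$. There is an absolute constant $c_*\ge1$ such that, if $m\ge c_*\Theta^2s\log^2(2\Theta^2s)\log(2Nm)$, then with probability at least $1-1/m$,*
$$\|v_T\|_2\le\frac{\|v_{T^c}\|_1}{2\sqrt s}+\frac32\|\mathbf Av\|_2\qquad\text{for all }v\in\mathcal V^N\text{ and }|T|\le s.\tag{11}$$

*Step 1: choice of parameters.* Write $L=\log m$ and $\bar R=2+R$. Taking $\log n=\min\{\sqrt L,\log d\}$ in (4) shows that
$$\bar R\le C(\sqrt L+L/\log d).\tag{12}$$
Set
$$k=\lceil\bar R/a\rceil,\qquad D=\lceil2\bar R/\log\rho\rceil,\qquad\Xi=C_1(\bar R\log\bar R+\sqrt L),\qquad t=\lfloor m\mathrm e^{-\Xi}\rfloor.$$
We fix $C_1$ below and choose $C_0$ afterwards. By (12),
$$R\,\Xi/L\le CC_1(1+L/\log^2d)\log\bar R.\tag{13}$$
If $\Xi\ge L/2$, then (13) gives $R\le\Delta$ for $C_0$ large. The zero approximation, with no features, then proves both claims.

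Assume from now on that $\Xi<L/2$. Then $t\ge2$ and $\log t\ge L-2\Xi$. We have $\log(\Theta^2s/t)\le C\bar R\log\bar R$, and (5) gives $\log\log(2Nm)\le C(\log\bar R+\sqrt L)$. For $C_1$ large it follows that
$$m\ge c_*\,\mathrm e^{2R}\,\Theta^2s\log^2(2m)\log(2Nm).\tag{14}$$

*Step 2: the approximation error.* If $d^l>t$, then $n=t^{1/l}$ lies in $(1,d)$. Since $\log t\le L$, definition (4) gives
$$\sigma^l\min\{1,\sqrt K\,t^{-1/(2l)}\}=\exp\Big(-\frac{a\log t}{\log n}-\frac12\log_+\frac nK\Big)\le\exp\Big(-\frac{\log t}LR\Big)\le \mathrm e^{-R+2R\Xi/L}.$$
By (13), the right side of (10) is at most $\mathrm e^{-R+\Delta/2}$ for $C_0$ large. Together with Lemma 8 and (14), this proves the upper bound in Theorem 2.

*Step 3: the network.* Let $\Lambda=\Lambda_{k,D}$, so that $N\le d^{C(1+R)}$. Let $\lambda=1/(2\sqrt s)$ and $\delta=\mathrm e^{-R}/32$. Choose ReLU networks $\Phi_\nu$ with $|\Phi_\nu-\Psi_\nu|\le\delta/\sqrt N$ on $\mathcal U$; see [20] for explicit constructions. The matrix $\mathbf A'=m^{-1/2}(\Phi_\nu(y_i))$ then satisfies $\|\mathbf A-\mathbf A'\|_2\le\delta$.

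Apply Lemma 7 to $g=\mathcal P_hf\in\mathcal B(d,\mathcal V_h)$. Let $x$ be the coefficient vector of $\Pi_Tg$. Then $\|x\|_2\le1$ and $|g-\Pi_Tg|\le2\Theta\sqrt s$ on $\mathcal U$. The Chernoff bound gives, with probability at least $1-1/m$,
$$\|g-\Pi_Tg\|_m^2\le2\|g-\Pi_Tg\|_\varrho^2+4\Theta^2sL/m\le6\,\mathrm e^{-2R+\Delta}.$$
By (14), the event (11) also has probability at least $1-1/m$. Assume that both events hold. Let $\mathbf b=m^{-1/2}(b_i)_i$. Since $b_i-g(y_i)=\mathcal P_h\zeta_i$,
$$\xi:=\|\mathbf A'x-\mathbf b\|_2\le3\,\mathrm e^{-R+\Delta/2}+\|\zeta\|_m.$$

*Step 4: the minimizers.* Let $\hat x$ minimize (1). Put $v=\hat x-x$ and $w=\|v_{T^c}\|_1/\sqrt s$. Apply (11) to the $s$ largest entries of $v$, use Stechkin's inequality for the rest, and then apply (11) to $T$. This gives
$$\|v\|_2\le\tfrac32\|v\|_1/\sqrt s+\tfrac32\|\mathbf Av\|_2\le4(w+\|\mathbf Av\|_2).$$
Minimality of $\hat x$ gives $\frac12w+\|\mathbf A'v\|_2\le\frac12\|v_T\|_2+2\xi$. By (11), this implies
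$$\tfrac14(w+\|\mathbf Av\|_2)\le2\xi+\delta\|v\|_2.$$
Hence $\|v\|_2\le32\xi+16\delta\|v\|_2$, and so $\|v\|_2\le64\xi$. Finally,
$$\|f_{\hat x}-\Pi_Tg\|_\varrho\le\|v\|_2+\delta\|\hat x\|_2\le66\xi+\delta.$$
Adding $\|f-g\|_\varrho+\|g-\Pi_Tg\|_\varrho$ and increasing $C_0$ proves Theorem 3. ∎

## Appendix C. Lower bounds in Theorems 1 and 2

### C.1 A bounded feature map

The vector $p^{-1/2}(\psi(z_j))_{j=1}^p$ has the right $L^2_\varrho$-norm. However, its supremum norm may exceed one by a fixed factor, and taking tensor powers would compound this loss. The following lemma removes it.

**Lemma 9.** *For every $p\ge1$ there is a holomorphic $F:\mathcal E^p\to\mathbb C^p$, real on $[-1,1]^p$, with $|F|\le1$ and*
$$\int FF^\top d\varrho=\frac{\sigma_p^2}p\,\mathbf I,\qquad\sigma_p\ge\sigma \mathrm e^{-C/p}.$$

*Proof.* Choose $h$ holomorphic on $\mathcal E$ with $\operatorname{Re}h=|\psi|^2-1$ on $\Gamma$. Replacing $h$ by $(h+h^*)/2$, we may assume that it is real on $[-1,1]$. By (3), $\int h\,d\varrho=0$.

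Define $c_p\in\mathbb R$ by $\int(\psi-c_p)\mathrm e^{-h/p}d\varrho=0$. Since $\psi$ has mean zero, $|c_p|\le C/p$. Set
$$\tilde F(z)=\frac1{\sqrt p}\big(\psi(z_j)-c_p\big)_{j=1}^p\,\exp\Big(-\frac1{2p}\sum_{j=1}^ph(z_j)\Big).$$
For $z\in\Gamma^p$, put $u=\frac1p\sum_j|\psi(z_j)|^2$. The inequality $x\le \mathrm e^{x-1}$ gives
$$|\tilde F(z)|^2\le(u+C/p)\,\mathrm e^{1-u}\le \mathrm e^{C/p}.$$
The maximum principle, applied in each variable, extends this bound to $\mathcal E^p$.

The off-diagonal entries of $\int\tilde F\tilde F^\top d\varrho$ vanish by the choice of $c_p$. Each diagonal entry equals
$$\frac1p\int(\psi-c_p)^2\mathrm e^{-h/p}d\varrho\ \Big(\int \mathrm e^{-h/p}d\varrho\Big)^{p-1}\ge\frac{\sigma^2\mathrm e^{-C/p}}p,$$
because $\int \mathrm e^{-h/p}d\varrho\ge1$ by Jensen's inequality. Dividing $\tilde F$ by its supremum norm on $\mathcal E^p$ gives $F$. ∎

Suppose that $kp\le d$, and let $z^{(1)},\dots,z^{(k)}$ be disjoint blocks of $p$ variables. Then $\mathbf F(z)=F(z^{(1)})\otimes\cdots\otimes F(z^{(k)})$ satisfies
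$$|\mathbf F|\le1\ \text{ on }\mathcal E^d,\qquad\int\mathbf F\mathbf F^\top d\varrho=\sigma_p^{2k}p^{-k}\,\mathbf I.\tag{15}$$

### C.2 A Gaussian prior

**Proposition 10.** *Let $K<\infty$, $kp\le d$, $p^k>m$ and $0<\eta\le1/12$. With $r=K(p^k-m)$,*
$$E^{\rm ran}(m,d,K)\ge(1-\eta)\,\sigma_p^k\sqrt{1-\frac m{p^k}}\ \frac{\sqrt{r/(r+2)}-\sqrt\eta}{1+\sqrt{6kp\log(3k/\eta)/K}}.$$

*Proof.* Let $\mathbf G\in\mathbb R^{K\times p^k}$ have independent standard Gaussian entries. For a fixed complex vector $x$ with $|x|\le1$, Gaussian concentration gives $\mathbb P(|\mathbf Gx|>\sqrt K+u)\le \mathrm e^{-u^2/2}$.

The unit ball of $\mathbb C^p$ has an $(\eta/k)$-net with at most $(3k/\eta)^{2p}$ points. By multilinearity, the supremum of $|\mathbf G(x_1\otimes\cdots\otimes x_k)|$ over unit balls is at most $(1-\eta)^{-1}$ times its maximum over the nets. Take $u^2=6kp\log(3k/\eta)$ and $B=(\sqrt K+u)/(1-\eta)$. A union bound shows that the event
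$$\mathcal G=\{\mathbf G\mathbf F/B\in\mathcal B(d,\mathbb R^K)\}$$
has probability at least $1-\eta$.

Run an algorithm on $f=\mathbf G\mathbf F/B$, with its internal randomness fixed. Project its output orthogonally onto the functions of this form, obtaining $\hat{\mathbf G}\mathbf F/B$. By (15),
$$\|f-\hat f\|_\varrho\ge\sigma_p^kp^{-k/2}B^{-1}Z,\qquad Z=\|\mathbf G-\hat{\mathbf G}\|_{\rm Frob}.$$

Each evaluation reveals $\mathbf Gx$ for one real vector $x$ determined by the earlier data. Conditionally on all the data, the restriction of $\mathbf G$ to the orthogonal complement of these vectors is still standard Gaussian. This complement has dimension at least $p^k-m$. By Anderson's inequality, $Z$ stochastically dominates a $\chi$-distributed variable $X$ with $r$ degrees of freedom.

Couple them so that $X\le Z$. Hölder's inequality gives $\mathbb EX\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}=r/\sqrt{r+2}$. Therefore
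$$\mathbb E[1_{\mathcal G}Z]\ge\mathbb EX-\mathbb E[1_{\mathcal G^c}X]\ge\sqrt r\,\big(\sqrt{r/(r+2)}-\sqrt\eta\big).$$
Now average over the internal randomness. The worst-case expected error is at least $\mathbb E[1_{\mathcal G}\|f-\hat f\|_\varrho]$, which gives the claim. ∎

### C.3 Lower bound in Theorem 1

By monotonicity we may replace $K$ by $n$. Take $k=\lceil\alpha\rceil$ and $p=\lceil n^\gamma\rceil$, where $\alpha/k<\gamma<1$. Then $m/p^k\to0$, $kp/n\to0$ and $\liminf\sigma_p\ge\sigma$. Proposition 10 gives
$$\liminf E^{\rm ran}\ge(1-\eta)(1-\sqrt\eta)\,\sigma^k.$$
Now let $\eta\to0$. ∎

### C.4 Lower bound in Theorem 2

Replace $K$ by $\min\{K,d\}$, which does not change $R$. Let $n$ attain the minimum in (4). Put
$$\bar k=\lceil3L/\log n\rceil,\qquad u=\log(4\bar k^2).$$
Then $\bar k\le C\bar R\le CL$. Since $d\ge L^4$, we have $u\le\frac23\log d$ for $m\ge m_0$. Set
$$k=\Big\lceil\frac L{\min\{\log n,\ \log d-u\}}\Big\rceil,\qquad p=2k\lceil m^{1/k}\rceil.$$
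Then $k\le\bar k$, $p\ge k$, $p^k\ge2m$ and $kp\le4k^2m^{1/k}\le\min\{d,4k^2n\}$. Proposition 10 with $\eta=1/12$ gives
$$E^{\rm ran}\ge c\,k^{-2}\sigma^k\min\{1,\sqrt{K/n}\}.$$
Finally,
$$k\le1+\frac L{\log n}+\frac{3uL}{\log^2d},\qquad u\le C\log\bar R.$$
Hence $E^{\rm ran}\ge \mathrm e^{-R-\Delta}$ for $C_0$ large. ∎

**Remark 11.** Take any $m$ points in $\mathcal U$. Let $\mathbf P$ be the real orthogonal projection onto the complement of the vectors $\mathbf F(y_i)$. As in classical lower bounds for quadrature, consider the sum of squares $f=\mathbf F^\top\mathbf P\mathbf F$. It lies in $\mathcal B(d,\mathbb R)$ and vanishes at every $y_i$. By (15),
$$\int f\,d\varrho\ge\sigma_p^{2k}(1-m/p^k).$$
Take $m=d^{\alpha+o(1)}$, $k=\lfloor\alpha\rfloor+1$ and $p=\lfloor d/k\rfloor$. Since $f$ and $-f$ give the same data, every deterministic algorithm has worst-case error at least $\sigma^{2k}-o(1)$. This holds even for $K=1$ and exact data.

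## Appendix D. Proof of Theorem 4

*Step 1: the upper bound.* Let $k=\lceil\alpha\rceil$ and $f\in\mathcal B(d,\mathcal V)$. Since $\mathcal E$ is convex and symmetric, the function $w\mapsto f(\phi^{-1}(w)\,y)$ is holomorphic and bounded by one on the unit disc, for each $y\in\mathcal U$. Its $l$th Taylor coefficient is a $\mathcal V$-valued polynomial in $y$ of degree at most $l$, bounded by one on $\mathcal U$. Setting $w=\theta$ gives a polynomial $P$ of degree at most $k-1$ with
$$\sup_{\mathcal U}|f-P|\le\theta^k/(1-\theta).$$

For such polynomials, both the number of basis functions and $\sup_{\mathcal U}\sum_\nu\Psi_\nu^2$ are at most $M=(3d+3)^{k-1}$. By [8, Theorem 1], the empirical Gram matrix is within $1/2$ of the identity in spectral norm, except with probability $2M\mathrm e^{-cm/M}$. This tends to zero because $k-1<\alpha$. On the good event, the least-squares fit satisfies
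$$\|f-\hat f\|_\varrho\le(1+\sqrt2)\,\frac{\theta^k}{1-\theta}+\sqrt2\,\|\zeta\|_m$$
for all $f$ and $\zeta$.

*Step 2: a function that is small at the samples.* For the lower bound it suffices to construct a scalar function and multiply it by a unit vector. Let $l=\lceil\alpha\rceil+2$ and $p=\lfloor d/l\rfloor$, so that $m=o(p^{l-1})$. Take disjoint blocks $I_1,\dots,I_l$ of $p$ coordinates. Define
$$v(t)=\frac{\operatorname{sign}(t)\,1_{\{|t|>1-1/l\}}}{\varrho(\{|t|>1-1/l\})},\qquad\vartheta=\int v\phi\,d\varrho.$$
Then $\int|v|\,d\varrho=1$, $|v|\le B:=2l$ and $\vartheta\ge\phi(1-1/l)\ge\theta \mathrm e^{-C/l}$. Write $y_{ij}$ for the $j$th coordinate of $y_i$. With $\phi$ acting componentwise, set
$$X_{ib}(w)=\frac1p\sum_{j\in I_b}v(y_{ij})w_j,\qquad P_i=\prod_{b=1}^lX_{ib},\qquad g(z)=1-\vartheta^{-l}\sum_{i=1}^mP_i(\phi(z)).$$
Since $\int\phi\,d\varrho=0$, we have $\int g\,d\varrho=1$. Hence $\|g\|_\varrho\ge1$.

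Each $X_{ib}(\phi(y_i))$ is an average of $p$ bounded independent variables with mean $\vartheta$. Thus $P_i(\phi(y_i))\to\vartheta^l$ in mean square. Given $y_i$, the terms $P_{i'}(\phi(y_i))$, $i'\ne i$, are independent and centred, with variance at most $(B^2/p)^l$. Since $mp^{-l}\to0$, we obtain $\mathbb E\|g\|_m^2\to0$.

*Step 3: its supremum norm.* We claim that, with probability tending to one,
$$\sup_{\|w\|_\infty\le1}\Big|\sum_{i=1}^mP_i(w)\Big|\le Cl^4.\tag{16}$$
Let $\chi_i$ be the indicator that $\frac1p\sum_{j\in I_b}|v(y_{ij})|\le1+1/l$ for every $b$. By Hoeffding's inequality, all the $\chi_i$ equal one with probability tending to one.

Fix $w\in\mathbb C^d$ with $\|w\|_\infty\le1$, and let $\xi_i=\chi_i\operatorname{Re}P_i(w)$. These variables are independent. They are centred, as one sees by reflecting the coordinates in $I_1$. They also satisfy
$$|\xi_i|\le \mathrm e\,|X_{i1}||X_{i2}|\le2\sum_b|X_{ib}|^2.$$
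Hoeffding's inequality gives $\mathbb P(|X_{ib}|>t)\le4\mathrm e^{-pt^2/(4B^2)}$. With $\lambda=p/(16B^2)$, it follows that $\mathbb E[|X_{ib}|^2\mathrm e^{2\lambda|X_{ib}|^2}]\le CB^2/p$. By independence of the blocks,
$$\mathbb E\,\mathrm e^{\lambda\xi_i}\le1+\lambda^2\,\mathbb E\big[\xi_i^2\mathrm e^{\lambda|\xi_i|}\big]\le1+\lambda^2(CB^2/p)^l.$$
Since $mp^{2-l}=o(p)$, we obtain, uniformly in $w$,
$$\mathbb P\Big(\sum_i\xi_i>t\Big)\le\exp(-\lambda t+o(p)).$$

Take $t=16B^2(l\log(4l)+1)\le Cl^4$. A union bound then covers all $(4l)^{lp}$ choices of $w$ whose active coordinates are $4l$th roots of unity. The convex hull of these roots contains the disc of radius $\cos(\pi/(4l))$. The polynomial $\sum_iP_i$ is affine in each variable and homogeneous of degree $l$. Its modulus on the polydisc is therefore at most $\cos(\pi/(4l))^{-l}\,t\le2t$. This proves (16).

*Step 4: conclusion.* With probability tending to one, the function $f=g/(1+Cl^4\vartheta^{-l})$ lies in $\mathcal B(d,\mathbb R)$ and satisfies
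$$\|f\|_\varrho\ge c\,l^{-4}\theta^l,\qquad\|f\|_m=o(1).$$
For large $d$, this event intersects the event in (2). Zero data is consistent with both $f$ and $-f$, with noise of norm $\|f\|_m$. Applying (2) to both gives $\|f\|_\varrho\le E+\kappa\|f\|_m$. Since $l\le\alpha+3$, we conclude that
$$\liminf E^{\rm unif}\ge c\,(1+\alpha)^{-4}\theta^\alpha.\qquad∎$$
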